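# SHARP CONVERGENCE ORDERS OF TENSORIZED TRANSFORMERS FOR TRANSPORT EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensorized Transformers attend along one coordinate per block, and one sweep over the coordinates connects every pair of tokens. We determine how much accuracy these connections can carry. We consider periodic transport by a fixed bi-Lipschitz flow map, with one input snapshot in the unit ball of $C^s$ and $n$ tokens per axis. For every such flow, every schedule that visits all axes, and every width above a constant, we find the optimal worst-case uniform error up to constant factors, down to the sampling level $n^{-s}$. The lower bound allows arbitrary continuous computation along grid lines, and standard softmax blocks attain it. At fixed width, one sweep gives error $n^{-s/2}$ for the worst flow. Exactly $2d-1$ blocks are needed in dimension $d$ to recover the rate $n^{-s}$ of full attention for all flows. For generic smooth incompressible flows, the sharp guarantees are $n^{-3s/5}$ for one sweep in two dimensions, and $n^{-4s/7}$ and $n^{-12s/13}$ for three and four blocks in three dimensions. For $s\ge1$, the lower bound extends to the two-dimensional Euler equations near any smooth solution.

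## 1 INTRODUCTION

Axial attention (Ho et al., 2020) replaces attention over a grid by attention over grid lines. Anonymous (2027) studies this design for PDEs under the name **tensorized Transformer**. That work observes that one sweep couples all tokens and factorizes the heat propagator exactly. It proves universal approximation in the continuum, with unrestricted depth and width, and hypothesizes an advantage in approximation rate. It does not say how many blocks, channels, or tokens a given accuracy requires.

We answer this question for transport. Two effects compete. **Crowding** occurs when the flow forces many input values through a few intermediate tokens, as in two-pass image warping (Catmull & Smith, 1980). **Oversampling** relieves it, because neighboring grid lines see almost the same smooth data and can divide the work. We show that their balance determines the error. Our contributions are:

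- We prove matching upper and lower bounds for each bi-Lipschitz flow map and each schedule visiting all axes, jointly in resolution and width (Theorem 4.1).
- We derive the worst-case trade-off between depth, width, and resolution, and show that cyclic sweeps are optimal for it (Theorem 4.2).
- We compute the sharp orders of generic flows from the singularities of their coordinate projections (Table 1).
- We extend the lower bound to the planar Euler equations, and to mean-square error for quantized networks (Section 5.3).

Table 1: Exponent $\alpha$ in the error $n^{-\alpha s}$, for cyclic schedules of fixed, sufficiently large width. The generic exponent is guaranteed on an open dense set of smooth incompressible flow maps and is exact on a nonempty open set. Full attention has $\alpha=1$.

| Dimension | Blocks | Worst flow | Generic flows |
|---|---|---|---|
| 2 | 2 | 1/2 | 3/5 |
| 2 | ≥ 3 | 1 | 1 |
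| 3 | 3 | 1/2 | 4/7 |
| 3 | 4 | 2/3 | 12/13 |
| 3 | ≥ 5 | 1 | 1 |

## 2 PROBLEM SETUP

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Distances $|\cdot|$ use the maximum norm, and $x_J$ denotes the coordinates of $x$ in a set $J$ of axes. The time-$\tau$ solution operator of the transport equation with velocity $\mathbf b$ is

$$(\mathcal Ga)(x)=a(\Phi(x)),\tag{1}$$

where $\Phi$ is the inverse flow map of $\mathbf b$. We assume that $\Phi$ and $\Phi^{-1}$ are $\Lambda$-Lipschitz.

Fix $s>0$ and put $p=\lceil s\rceil$. The input set $B^s$ consists of functions whose derivatives up to order $p-1$ are bounded by one, and whose derivatives of order $p-1$ are $(s-p+1)$-Hölder with constant one. Tokens form the grid $X_n=(n^{-1}\mathbb Z/\mathbb Z)^d$, with $n\ge2$.

A *schedule* is a sequence $w=(w_1,\dots,w_L)$ of axes in which every axis occurs. The *cyclic* schedule is $1,\dots,d,1,2,\dots$, stopped after $L$ terms.

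**Transformers.** Our upper bounds use the blocks of Anonymous (2027, Eq. 11). The initial state of token $z$ is an affine function of $a(z)$ plus a learnable positional embedding in $\mathbb R^C$. Block $t$ applies softmax attention along axis $w_t$ and then a GELU MLP of hidden width $4C$. Both branches use pre-LayerNorm and residual connections. There are $\lfloor C/4\rfloor$ heads of dimension four, with query–key normalization. The readout is linear.

**Line networks.** Our lower bounds cover a larger class. The state $v^0(z)\in\mathbb R^C$ is any continuous function of the input restricted to the ball of radius $1/n$ about $z$. The state $v^t(z)\in\mathbb R^C$ is any continuous function of $v^{t-1}$ on the line through $z$ along axis $w_t$. The output at $z$ is any function of $v^L(z)$. All these functions may depend on $z$ and $t$. This class permits patch encoders, any number of heads, and arbitrarily large MLPs and weights.

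**Error.** With the infimum taken over Transformers $\mathcal T$ of schedule $w$ and width $C$, set

$$E=\max\Big\{n^{-s},\ \inf_{\mathcal T}\sup_{a\in B^s}\max_{x\in X_n}|\mathcal T(a)(x)-a(\Phi(x))|\Big\}.\tag{2}$$

The floor $n^{-s}$ is the error of interpolating $B^s$ from grid samples. It removes accidental exactness, such as when $\Phi$ permutes the grid. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $d,s,\Lambda$.

## 3 METHODS

We measure the traffic between consecutive blocks (Section 3.1) and compare it with the available channels (Section 3.2).

### 3.1 CUTS AND CROWDING

For $0\le t\le L$, the *cut* after block $t$ defines the remaining, finished, and unvisited axes:

$$R_t=\{w_{t+1},\dots,w_L\},\qquad F_t=[d]\setminus R_t,\qquad U_t=[d]\setminus\{w_1,\dots,w_t\}.$$

Their sizes are $q_t,f_t,u_t$, and $U_t\subseteq R_t$. We drop the index $t$ when the cut is clear. Before the cut, information cannot change its $U$-coordinates. After the cut, it cannot change its $F$-coordinates.

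For $0<\delta\le1$, define

$$V_t(\delta)=\sup_{\xi\in\mathbb T^{F},\ \eta\in\mathbb T^{U}}\operatorname{vol}\{x_R\in\mathbb T^R:\ |\Phi_U(\xi,x_R)-\eta|\le\delta\},\qquad \rho_t(\delta)=\delta^{-u_t}V_t(\delta).\tag{3}$$

We set $V_t=1$ when $U_t$ is empty. The *crowding* $\rho_t$ measures how strongly the output plane $x_F=\xi$ draws its data from a single input slab $|y_U-\eta|\le\delta$.

### 3.2 EFFECTIVE MESH SIZE

At scale $\delta$, this plane needs about $\delta^{-q_t}V_t(\delta)$ values from the slab. They must pass through the tokens that lie in both, and there are about $n^{q_t}\delta^{u_t}$ such tokens. Each holds $C$ numbers. This suggests the *effective mesh size*

$$h=\inf\big\{\delta\in[1/n,1]:\ \rho_t(\delta)\le C(n\delta)^{q_t}\ \text{ for all } t\big\}.\tag{4}$$

The set contains $\delta=1$. The value of $h$ depends on the schedule only through the order of the first and last visits to each axis.

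**Example: a quarter turn.** Let $d=2$ and $w=(1,2)$, and suppose that $\Phi$ rotates a disk by $90^\circ$. Inside the disk, each output column comes from one input row, so $\rho_1(\delta)\asymp\delta^{-1}$. That row meets the column in a single token. However, about $n\delta$ nearby rows can each carry $C$ of the $\delta^{-1}$ required values. Balancing these counts gives $h\asymp\max\{n^{-1},(Cn)^{-1/2}\}$.

## 4 APPROXIMATION THEORY

The count in Section 3.2 turns out to be exact for nonlinear networks. The supporting lemmas are proved in Appendix A.

**Theorem 4.1 (Optimal error for every flow and schedule).** *There is $C_0=C_0(d,s,\Lambda)$ such that, for every $\Phi$ as in Section 2, every schedule, every $n\ge2$, and every $C\ge C_0$,*

$$E\asymp h^s.\tag{5}$$

*The lower bound holds for all $C\ge1$, also when the infimum in Eq. 2 runs over line networks. The constants do not depend on $L$.*

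*Proof.* For the lower bound, let $\lambda$ be a large constant. If $h<\lambda/n$, the floor in Eq. 2 gives the claim. Otherwise take $\delta=h/\lambda$. Lemma A.1 shows that some cut violates the inequality in Eq. 4 by a factor at least $2^{-d-1}\lambda$. Lemma A.2 then gives two inputs in $B^s$ and a token at which their predictions agree, while their targets differ by $\gtrsim\delta^s$.

For the upper bound, take a large constant $\lambda\ge2$ and put $\delta=\lceil\lambda nh\rceil/n\le2\lambda h$. If $\delta$ exceeds the constant $\delta_0$ of Lemma A.4, the zero model has error $1\lesssim h^s$. Otherwise that lemma routes an interpolation stencil to every token, with error $\lesssim\delta^s$, using $H\lesssim C/\lambda+1$ colors. We choose $\lambda$ and then $C_0$ so that $(16d+8)H\le C$. Lemma A.5 implements this routing by a Transformer of width $C$ to any accuracy. □

Maximizing over flows gives an explicit trade-off, proved in Appendix B.

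**Theorem 4.2 (Worst-case trade-off).** *For $d\le L\le2d-1$, put*

$$q=\lfloor L/2\rfloor,\qquad g=d-\lceil L/2\rceil,\qquad h_L=\max\big\{n^{-1},\ (Cn^{q})^{-1/(q+g)}\big\}.\tag{6}$$

*(i) For $C\ge C_0$, the cyclic schedule satisfies $E\lesssim h_L^s$ for every $\Phi$. Longer cyclic schedules satisfy $E\asymp n^{-s}$.*

*(ii) For every schedule of length $L$, there is a smooth, steady, divergence-free velocity, independent of $n$ and $C$, such that $E\gtrsim h_L^s$, even for line networks. The constant depends only on $d$ and $s$.*

At fixed width, one sweep therefore halves the order in every dimension. Recovering the full order for all flows requires either $2d-1$ blocks or width $C\gtrsim n^{g}$.

**Remark 4.3.** One full-attention block of bounded width attains $O(n^{-s})$ for every $\Phi$ (Appendix A.4). With matched grid and width and $L\le2d-2$, tensorization is thus polynomially less accurate in the worst case. Refining the grid does not give a cheap remedy. For the planar quarter turn, one sweep needs $Cn\gtrsim\delta^{-2}$ to reach $E\le\delta^s$. Its dense projections then cost $n^2C^2\gtrsim\delta^{-4}$ operations, which is the cost of full attention at that accuracy. Three axial blocks need only $O(\delta^{-3})$ operations.

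## 5 ORDERS FOR SPECIFIC EQUATIONS

We now evaluate Eq. 5 for smooth flows and extend the lower bound. Proofs are given in Appendices C and D. In Sections 5.1 and 5.2 we assume $C\ge C_0$, and constants may also depend on $\Phi$.

### 5.1 PLANAR FLOWS

**Theorem 5.1 (Order of one sweep).** *Let $\Phi$ be a smooth diffeomorphism of $\mathbb T^2$ and let $w=(1,2)$. Let $\kappa$ be the least integer such that $\partial_2\Phi_2,\dots,\partial_2^\kappa\Phi_2$ have no common zero, and assume that it is finite. Then*

$$E\asymp\max\big\{n^{-1},\ (Cn)^{-\kappa/(2\kappa-1)}\big\}^{s}.\tag{7}$$

Short-time flows have $\kappa=1$ and lose nothing. Once the image of a vertical line has a horizontal tangent, the order at fixed width is at most $2s/3$. A cusp, with $\kappa=3$, lowers it to $3s/5$.

**Example: the alternating sine flow.** Consider the mixing map (Pierrehumbert, 1994)

$$\Phi_1=x_1+\tfrac{A}{2\pi}\sin2\pi x_2,\qquad \Phi_2=x_2+\tfrac{A}{2\pi}\sin2\pi\Phi_1.\tag{8}$$

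Here $\kappa=1$ for $0\le A<1$ and $\kappa=3$ for every $A\ge1$ (Appendix C.1). The order of one sweep at fixed width jumps from $s$ to exactly $3s/5$ at $A=1$.

### 5.2 GENERIC FLOWS

Let $\mathcal D$ be the group of flow maps of smooth, time-dependent, divergence-free velocities on $\mathbb T^d$, with the $C^\infty$ topology.

**Theorem 5.2 (Generic orders).** *Consider either of the following cases:*

*(a) $d\ge2$, $w=(1,\dots,d)$, and $\alpha=(d+1)/(2d+1)$;*

*(b) $d=3$, $w=(1,2,3,1)$, and $\alpha=12/13$.*

*For $\Phi$ in an open dense subset of $\mathcal D$ and every fixed $C\ge C_0$, we have $E\lesssim n^{-\alpha s}$. For $\Phi$ in a nonempty open subset, $E\asymp n^{-\alpha s}$. The constants may depend on $C$.*

### 5.3 NONLINEAR DYNAMICS AND AVERAGE ERROR

The same obstruction appears when the velocity depends on the input.

**Corollary 5.3 (Euler equations).** *Let $s\ge1$. Let $\bar\omega$ be the vorticity of a smooth solution of the incompressible Euler equations on $\mathbb T^2\times[0,\tau]$ with zero mean velocity. Compute $h$ from its inverse flow map. There are $\lambda,c>0$, depending on $\bar\omega,\tau,s$, with the following property. If $h\ge\lambda/n$, every line network predicts $\omega(\tau)$ with uniform error at least $ch^s$ for some input $\omega(0)=\bar\omega(0)+a$, where $a\in B^s$ is smooth and has mean zero.*

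The planar vortex used for Theorem 4.2 is a steady Euler solution. On the unit ball around it, one sweep of fixed width has order at most $s/2$.

With finite precision, the worst-case bound also holds on average.

**Proposition 5.4 (Mean-square error).** *Take a schedule of length $L\le2d-2$ and the flow of Theorem 4.2(ii). Drop continuity from the definition of a line network, and require each channel to take at most $2^\mu$ values, with $\mu\ge1$. Compute $h_L$ with $\mu C$ in place of $C$. There is $\lambda=\lambda(d,s)$ such that, if $h_L\ge\lambda/n$, some distribution on $B^s$ forces every such network to have expected mean-square error $\gtrsim h_L^{2s}$ over the grid.*

### 5.4 RELATED WORKS

**Approximation by attention.** Calvello et al. (2025) prove universality of continuum attention, and Anonymous (2027) transfers it to coordinate sweeps. Yan et al. (2026) give rates for Transformer operator networks. For axial architectures, Cheng et al. (2026) approximate operators that are assumed to have low axial rank in a chart. Yang et al. (2026) represent translation-structured operators using separation rank. Pantea & Dieuleveut (2026) analyze a single-location regression model. To our knowledge, matching upper and lower convergence rates for axial attention were not known.

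**Coordinate passes.** The number $2d-1$ is classical for routing permutations (Beneš, 1965) and for memoryless computation (Burckel et al., 2013; Gadouleau & Riis, 2011). The bottleneck in two-pass warping goes back to Catmull & Smith (1980), and Szeliski et al. (2010) counter aliasing with additional resampling stages. Theorem 4.1 gives the accuracy that remains when there are too few passes, allowing any continuous encoding of smooth data.

**Proof techniques.** Our use of the Borsuk–Ulam theorem follows the theory of nonlinear widths (DeVore et al., 1989). Sanford et al. (2023) use communication bottlenecks to bound Transformers. The construction combines random intermediate destinations (Valiant, 1982) with iterated rounding (Beck & Fiala, 1981; Karp et al., 1987). The treatment of LayerNorm is taken from Anonymous (2027, Lemma C.6).

## 6 DISCUSSION

For transport, the accuracy of a tensorized Transformer is governed by one geometric quantity, the effective mesh size. One sweep connects all tokens, yet it loses order on an open set of flows. A cyclic schedule with $2d-1$ blocks has the order of full attention at bounded width.

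The results have limits. First, deep cyclic models, including the 12- and 24-block models of Anonymous (2027), lie above this threshold, so only our upper bounds are informative for them. Second, the construction stores a fixed flow in the positional embedding and uses large weights. It says nothing about training, and we prove no matching upper bound for the Euler equations. Third, the lower bounds assume one input snapshot and one axis per block. Input histories and parallel sums of axial attentions offer additional routes and need a separate analysis.

## A LEMMAS FOR THEOREM 4.1

### A.1 SCALING

For $\delta\in[1/n,1]$, define

$$\Gamma(\delta)=\max_{t:\,q_t\ge1}\frac{\rho_t(\delta)}{C(n\delta)^{q_t}}.$$

A cut with $q_t=0$ has $\rho_t=1$ and imposes no condition. Hence $h$ is the infimum of the scales with $\Gamma\le1$.

**Lemma A.1 (Change of scale).** *Let $\delta\in[1/n,1]$. If $\delta\ge2h$, then $\Gamma(\delta)\le2^{d+1}h/\delta$. If $\delta\le h/2$, then $\Gamma(\delta)\ge2^{-d-1}h/\delta$. Consequently, $\Gamma(\delta)\lesssim1$ implies $h\lesssim\delta$, and $\Gamma(\delta)\gtrsim1$ implies $h\gtrsim\delta$.*

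*Proof.* For $\delta\le\delta'$, a cube of radius $\delta'$ in $\mathbb T^U$ is covered by $\lceil\delta'/\delta\rceil^{u}$ cubes of radius $\delta$. Thus

$$V_t(\delta')\le(2\delta'/\delta)^{u}V_t(\delta),\qquad \Gamma(\delta')\le2^d(\delta/\delta')\Gamma(\delta).\tag{9}$$

For the first claim, compare $\delta$ with a scale in $[h,2h]$ at which $\Gamma\le1$. For the second, compare $\delta$ with $h/2$, where $\Gamma>1$. □

### A.2 INDISTINGUISHABLE INPUTS

**Lemma A.2 (Collision).** *There are $K,c>0$, depending only on $d,s,\Lambda$, with the following property. Suppose that $\Gamma(\delta)\ge K$. Fix a line network and a continuous function $a_0$. There are a token $x$ and a smooth $a\in B^s$ of mean zero such that*

$$|a(\Phi(x))|=\|a\|_\infty=c\delta^s,\qquad \operatorname{vol}(\operatorname{supp}a)\lesssim\delta,$$

*and the network gives the same output at $x$ for $a_0+a$ and $a_0-a$.*

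*Proof.* Take $K=6(54\Lambda)^d$ and a cut attaining $\Gamma(\delta)$. Write $q=q_t$ and $u=u_t$. Since $\rho_t(\delta)>1$, we have $u\ge1$.

Choose $\xi,\eta$ for which the set in Eq. 3 has volume at least $V_t(\delta)/2$. A maximal $3\delta$-separated subset of it has cardinality

$$M\ge\frac{V_t(\delta)}{2(6\delta)^q}\ge3C(9\Lambda)^dn^q\delta^u.\tag{10}$$

Round the corresponding points $(\xi,x_R)$ to the grid. Since $\delta\ge1/n$, we obtain $2\delta$-separated tokens $x^1,\dots,x^M$ in a common plane $x_F=\xi'$. They satisfy $|\Phi_U(x^i)-\eta|\le2\Lambda\delta$.

The points $\Phi(x^i)$ are $2\delta/\Lambda$-separated. At each, center a rescaled copy $\psi_i$ of a fixed smooth bump, with radius $\delta/(4\Lambda)$ and height $c\delta^s$. The supports are disjoint. For small $c$, every function

$$a_\theta=\sum_{i=1}^M\theta_i\psi_i,\qquad\theta\in[-1,1]^M,$$

belongs to $B^s$. It is supported in the slab $|y_U-\eta|\le3\Lambda\delta$. Define

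$$Z=\{z\in X_n:\ z_F=\xi',\ |z_U-\eta|\le4\Lambda\delta\}.$$

Then $|Z|\le n^{q-u}(9\Lambda n\delta)^u\le(9\Lambda)^dn^q\delta^u$. The last quantity is at least one, so Eq. 10 gives $M\ge C|Z|+2$.

The Borsuk–Ulam theorem states that a continuous map $S^{M-1}\to\mathbb R^{M-1}$ identifies two antipodal points. Apply it, on the boundary of the cube, to the map that sends $\theta$ to $\int a_\theta$ and to the states $v^t|_Z$ on input $a_0+a_\theta$. We obtain $\theta$ with $\|\theta\|_\infty=1$ such that $\int a_\theta=0$ and the inputs $a_0\pm a_\theta$ give equal states on $Z$.

The first $t$ blocks do not act along $U$. Thus $v^t(z)$ does not depend on $\theta$ when $|z_U-\eta|>4\Lambda\delta$. The two states therefore agree on the whole plane $z_F=\xi'$. Later blocks do not act along $F$, so the outputs agree on this plane too. Take $a=a_\theta$ and $x=x^i$ with $|\theta_i|=1$. □

### A.3 ROUTING

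We first recall the rounding argument of Beck & Fiala (1981) in the form that we need.

**Lemma A.3 (Rounding).** *Partition the coordinates of a vector $\pi$ into groups, and suppose that $\pi$ is a probability vector on each group. Let $W$ be a nonnegative matrix with column sums at most $\Delta$. There is a zero–one vector $\hat\pi$, with a single one in each group, such that $W\hat\pi\le W\pi+2\Delta$ entrywise.*

*Proof.* Suppose that $N>0$ coordinates are fractional. Call a row heavy if its sum over those columns exceeds $2\Delta$. Fewer than $N/2$ rows are heavy. At most $N/2$ groups contain a fractional coordinate, since each such group contains at least two. Some nonzero perturbation of the fractional coordinates therefore preserves all heavy rows and all group sums. Follow it until another coordinate becomes integral, and repeat. A row is unchanged while it is heavy, and changes by at most $2\Delta$ afterwards. □

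Call a block *active* if it is the first or last block along its axis. There are at most $2d$ active blocks. A *routing* is a family of packets. Each packet has a source $y\in X_n$, a color, and token sets $P_0=\{y\},P_1,\dots,P_L$. We require that:

- every token of $P_t$ lies on a line along axis $w_t$ that meets $P_{t-1}$;
- $P_t=P_{t-1}$ when block $t$ is inactive;
- packets of the same color have disjoint sets $P_t$ for every $t$.

**Lemma A.4 (Balanced interpolation).** *There is $\delta_0=\delta_0(d,s,\Lambda)>0$ with the following property. Let $\lambda\ge2$, $m=\lceil\lambda nh\rceil$, and $\delta=m/n\le\delta_0$. There are a routing with $H\lesssim C/\lambda+1$ colors and weights $\ell_P(x)$ such that*

$$\Big|\sum_{P:\,x\in P_L}\ell_P(x)\,a(y_P)-a(\Phi(x))\Big|\lesssim\delta^s\qquad(x\in X_n,\ a\in B^s),\tag{11}$$

*where $y_P$ is the source of packet $P$. The constants do not depend on $\lambda$.*

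*Proof.* Put $b=2\Lambda+p$ and $\delta_0=1/(4b+4\Lambda)$. Divide each axis into intervals of between $m$ and $2m$ consecutive grid points. Products of these intervals are *cells*. For each cell $Q$, choose a token $x^Q\in Q$ and a token $y^Q$ nearest to $\Phi(x^Q)$.

A *plan* for $Q$ is a pair

$$y\in y^Q+n^{-1}\{0,\dots,m-1\}^d,\qquad\zeta\in X_n.$$

Its stencil is $y+\delta\{0,\dots,p-1\}^d\subset X_n$. Every stencil point is within $b\delta$ of $\Phi(x)$ for every $x\in Q$. The tensor-product Lagrange weights for evaluation at $\Phi(x)$ are therefore bounded. They reproduce polynomials of degree $p-1$. Taylor's theorem gives Eq. 11 for every plan, provided that the stencil values reach all of $Q$.

For each stencil point $y'$, create a packet with

$$P_t=\{z\in X_n:\ z_{U_t}=y'_{U_t},\quad z_{R_t\setminus U_t}=\zeta_{R_t\setminus U_t},\quad z_{F_t}\in Q_{F_t}\}.\tag{12}$$

Then $P_0=\{y'\}$ and $P_L=Q$. Block $t$ changes only the constraint on coordinate $w_t$, and only when it is active. The first two routing conditions follow.

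It remains to choose plans and colors. A *site* is a triple $(t,z_{R_t},Q_{F_t})$, where $t$ is zero or an active time. Each packet occupies one site at each such time. Two packets share a token exactly when they share a site. The *load* of a site is the number of packets occupying it.

Choose the plans uniformly at random. A site with $q_t=0$ has load $p^d$. Now fix a site with $q=q_t\ge1$ and write $u=u_t$. A given packet occupies it with probability at most $m^{-u}n^{u-q}$. The probability is zero unless its cell has the prescribed $Q_F$ and satisfies $|\Phi_U(x)-z_U|\le b\delta$ for all $x\in Q$.

To count these cells, fix $\xi\in Q_F$. The sets $Q_R+[0,1/n)^R$ are disjoint and have volume at least $\delta^q$. On each of them, $|\Phi_U(\xi,\cdot)-z_U|\le(b+\Lambda)\delta$. By Eq. 9, the number of cells is $\lesssim\delta^{-q}V_t(\delta)$. The expected load is therefore at most a constant times

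$$\delta^{-q}V_t(\delta)\,m^{-u}n^{u-q}=\frac{\rho_t(\delta)}{(n\delta)^q}\le C\,\Gamma(\delta)\lesssim\frac C\lambda,\tag{13}$$

where the last step uses Lemma A.1.

Each plan contributes a total load of at most $\Delta=(2d+1)p^d$. Apply Lemma A.3 with one group per cell, one column per plan, and one row per site. It selects plans for which every load is $\lesssim C/\lambda+1$. A packet occupies at most $2d+1$ sites, so it meets $\lesssim C/\lambda+1$ other packets. Greedy coloring completes the routing. □

### A.4 TRANSFORMER REALIZATION

**Lemma A.5 (Realization).** *Fix a routing with $H$ colors and any weights $\ell_P(x)$. Transformers of any width $C\ge(16d+8)H$ approximate the sum in Eq. 11 to arbitrary accuracy, uniformly over $x\in X_n$ and $\|a\|_\infty\le1$.*

*Proof.* For each color, a token stores one value register for time zero and one for each active block. It also stores an address $(\cos2\pi\chi,\sin2\pi\chi)$ for each active block, and a final weight. In addition, token $z$ stores $(\cos2\pi z_j,\sin2\pi z_j)$ for every axis $j$, and one output register. These features form a vector $r$ of length at most $(6d+2)H+2d+1$.

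The lifting writes $a(z)$ into all time-zero registers. The other registers start at zero. The positional embedding supplies the remaining features. If a packet of a given color occupies $z$ at an active time $t$, its address $\chi$ is the $w_t$-coordinate of a token of $P_{t-1}$ on the same line. This is unambiguous by the coloring. Unused addresses are arbitrary grid coordinates, and unused weights are zero.

We represent $r$ by the state $(R_0,-R_0,r,-r,0,\dots,0)\in\mathbb R^C$, which has mean zero. Let $\varepsilon_{\rm LN}$ be the LayerNorm stabilizer. With gain $(2R_0^2/C+\varepsilon_{\rm LN})^{1/2}$, LayerNorm multiplies the state by

$$\big(1+2\|r\|_2^2/(2R_0^2+C\varepsilon_{\rm LN})\big)^{-1/2}.$$

This tends to one uniformly on bounded sets as $R_0\to\infty$. Every update writes opposite values into paired channels, so the representation is preserved. We may thus describe the network in this limit.

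Inactive blocks have zero attention output. In an active block along axis $j$, assign one head to each color. Its query at a token with address $\chi$ is

$$(\cos2\pi\chi,\ \sin2\pi\chi,\ -\cos2\pi\chi,\ -\sin2\pi\chi).$$

Its key at $z'$ is the same vector with $z'_j$ in place of $\chi$. These vectors have mean zero and constant norm, so query–key normalization only rescales them. Choosing its gain gives logits $\beta\cos2\pi(\chi-z'_j)$ for any $\beta>0$.

As $\beta\to\infty$, the head selects the addressed token. Let it copy the latest register of its color into the next one. By induction, this register holds $a(y_P)$ on $P_t$.

All MLPs are zero except the last, which writes the sum of $H$ products of a weight and a final register. For GELU $\sigma$, we have $\sigma(0)=0$ and $\sigma''(0)\ne0$. Hence

$$\frac{\sigma(\epsilon y)+\sigma(-\epsilon y)}{\sigma''(0)\epsilon^2}\longrightarrow y^2$$

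uniformly on bounded sets as $\epsilon\to0$. By polarization, four hidden units approximate each product. The readout selects the output register. Choose $\epsilon$, then $\beta$, and then $R_0$. There are finitely many operations on bounded values, so the total error can be made arbitrarily small. □

With full attention, a head of dimension $4d$ can address all coordinates at once. One block with $p^d$ heads then fetches a stencil of spacing $1/n$ near $\Phi(x)$. The same final MLP gives error $O(n^{-s})$, as claimed in Remark 4.3.

## B PROOF OF THEOREM 4.2

**Upper bound.** Every cut satisfies

$$\rho_t(\delta)\lesssim\delta^{-\min(u_t,f_t)}.\tag{14}$$

The bound $\delta^{-u_t}$ follows from $V_t\le1$. For the other bound, thicken the set in Eq. 3 by an interval of length $\delta$ along each axis of $F$. The image of the result under $\Phi$ lies in a slab of volume $\lesssim\delta^{u_t}$. Since $\Phi^{-1}$ is Lipschitz, $\delta^{f_t}V_t(\delta)\lesssim\delta^{u_t}$.

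Consider the cyclic schedule and put $k=L-d$, so that $q=k+g$. Cuts with $u_t=0$ or $f_t=0$ have $\rho_t\lesssim1$. When $L\ge2d-1$, all cuts are of this kind, and $h\asymp1/n$.

Any other cut has $u_t+f_t=d-k$ and $q_t=k+u_t$. Thus $\gamma=\min(u_t,f_t)$ satisfies $\gamma\le g$ and $q_t\ge k+\gamma$. At $\delta=h_L$ we have $\delta^{-g}\le C(n\delta)^{k+g}$. Raising this to the power $\gamma/g$ gives

$$\delta^{-\gamma}\le\big(C(n\delta)^k\big)^{\gamma/g}(n\delta)^\gamma\le C(n\delta)^{q_t}.$$

Hence $\Gamma(h_L)\lesssim1$. Lemma A.1 and Theorem 4.1 prove (i).

**Lower bound.** If $g=0$, then $h_L=1/n$ and any flow works. Let $g\ge1$. At least $2d-L$ axes occur exactly once in the schedule. Cut just after the $(2d-L-g)$-th of them. Then

$$u_t\ge g,\qquad f_t\ge2d-L-g\ge g,\qquad q_t\le q.$$

Pair $g$ axes of $U$ with $g$ axes of $F$. Let $J$ be the skew matrix that generates unit-speed rotation in these $g$ planes. Define

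$$\mathbf b(x)=\chi(\|x\|_2)\,Jx,$$

where $\chi$ is smooth, equals $\pi/2$ on $[0,1/8]$, and vanishes beyond $1/4$. This field is divergence-free. We take $\tau=1$, so $\Lambda$ is bounded in terms of $d$.

Near the origin, $g$ components of $\Phi_U$ are signed coordinates of $x_F$. The other $u_t-g$ components are the corresponding coordinates of $x$. Taking $\xi=\eta=0$ gives $V_t(\delta)\gtrsim\delta^{u_t-g}$, so $\rho_t(\delta)\gtrsim\delta^{-g}$. If $h_L>1/n$, then

$$\Gamma(h_L)\gtrsim\frac{h_L^{-g}}{C(nh_L)^q}=1.$$

Lemma A.1 gives $h\gtrsim h_L$, which also holds when $h_L=1/n$. Theorem 4.1 proves (ii). □

## C SMOOTH FLOWS

We use the classical sublevel estimate (see Carbery et al., 1999). If $|\varphi^{(j)}|\ge c>0$ on an interval, then within that interval

$$\operatorname{vol}\{|\varphi-\eta|\le\delta\}\lesssim_j(\delta/c)^{1/j}.\tag{15}$$

We apply it to real-valued local lifts of $\Phi$ on finitely many patches covering the torus. This makes the bounds uniform in $\xi$ and $\eta$. By Eq. 14, only cuts with $u_t,f_t\ge1$ need to be considered.

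### C.1 PROOF OF THEOREM 5.1 AND THE SINE FLOW

The only relevant cut has $U=R=\{2\}$. Near every point, some $\partial_2^j\Phi_2$ with $1\le j\le\kappa$ is bounded away from zero. Eq. 15 gives $V_1(\delta)\lesssim\delta^{1/\kappa}$. By minimality of $\kappa$, the first $\kappa-1$ derivatives vanish at some point. Taylor's theorem there gives the reverse bound. Thus $\rho_1(\delta)\asymp\delta^{1/\kappa-1}$. The equation $\delta^{1/\kappa-1}=Cn\delta$ has the solution $(Cn)^{-\kappa/(2\kappa-1)}$. Lemma A.1 and Theorem 4.1 give Eq. 7. □

For Eq. 8, put $\theta=2\pi x_2$ and $\phi=2\pi x_1+A\sin\theta$. Let $G=\partial_2\Phi_2$, and let primes denote derivatives in $\theta$ at fixed $x_1$. Then

$$G=1+A^2\cos\phi\cos\theta,\qquad G'=-A^2(A\sin\phi\cos^2\theta+\cos\phi\sin\theta).$$

For $0\le A<1$, we have $G>0$ and $\kappa=1$. For $A\ge1$, the equations $G=G'=0$ read

$$\cos\phi=-\frac1{A^2\cos\theta},\qquad\sin\phi=\frac{\sin\theta}{A^3\cos^3\theta}.$$

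The sum of the squares of the right sides runs from $A^{-4}\le1$ to infinity on $[0,\pi/2)$. Since $x_1$ is free, a solution exists. At every solution, substitution gives $G''=1+A^2\cos^2\theta+3\tan^2\theta>0$. Hence $\kappa=3$.

### C.2 TWO FACTS ABOUT INCOMPRESSIBLE MAPS

Both are standard arguments, which we include for completeness.

**Lemma C.1 (Avoiding degenerate derivatives).** *Let $U\subsetneq[d]$, $R\subseteq[d]$, and $N\ge1$. Let $j\Phi(x)$ list the derivatives of $\Phi_U$ in the variables $x_R$, of orders $1$ to $N$. Let $\Sigma$ be a closed set of such lists, contained in finitely many submanifolds of codimension greater than $d$. The maps with $j\Phi(x)\notin\Sigma$ for all $x$ form an open dense subset of $\mathcal D$.*

*Proof.* Openness follows from compactness. For density, choose an axis $k\notin U$. Let $W$ be spanned by the fields $(\partial_k\psi)e_i-(\partial_i\psi)e_k$, where $i\in U$ and $\psi$ is a trigonometric polynomial of degree at most $N+1$ in each variable. These fields are divergence-free. Their $U$-components attain every Taylor polynomial of degree $N$ at every point.

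For $v\in W$, let $\Phi^v\in\mathcal D$ be $\Phi$ followed by the time-one flow of $v$. The derivative of $j\Phi^v(x)$ with respect to $v$ at zero is $v\mapsto j(v\circ\Phi)(x)$. It is surjective because $\Phi$ is a diffeomorphism. By compactness, $(x,v)\mapsto j\Phi^v(x)$ is a submersion for small $v$. The preimage of $\Sigma$ then lies in finitely many submanifolds of dimension less than $\dim W$. Its projection to $W$ has measure zero. □

**Lemma C.2 (Prescribing one component).** *Let $\varphi$ be smooth near $0\in\mathbb R^d$, with $\varphi(0)=0$ and $\nabla\varphi(0)\ne0$. Some $\Phi\in\mathcal D$ satisfies $\Phi_d=\varphi$ near zero.*

*Proof.* Complete $\varphi$ to positively oriented coordinates $(y_1,\dots,y_{d-1},\varphi)$ vanishing at zero. Replace $y_1$ by the integral of the volume density from $0$ to $y_1$. This gives a volume-preserving germ $\Psi$ with last component $\varphi$.

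The germs $\Psi(tx)/t$ join $\Psi$ to $D\Psi(0)$, which is joined to the identity in $SL_d(\mathbb R)$. After smooth reparametrization, the velocity of this path is smooth and divergence-free on a small ball. By the Poincaré lemma, it is the divergence of an antisymmetric matrix field. Cutting off that matrix field gives a divergence-free velocity on $\mathbb T^d$ with the same flow near zero. □

### C.3 PROOF OF THEOREM 5.2

Put $\delta=n^{-\alpha}$. By Lemma A.1 and Theorem 4.1, it suffices to show that $\Gamma(\delta)\lesssim1$ on an open dense set and $\Gamma(\delta)\gtrsim1$ on a nonempty open set. We then intersect the two sets.

**Case (a), upper bound.** The relevant cuts have $U=R$, of size $r\in\{1,\dots,d-1\}$. Put $N=\lfloor(d+1)/r\rfloor\ge1$. The list $j\Phi$ has at least $r^2N$ entries. This equals $d+1$ when $r=1$. When $r\ge2$, it is at least $r(N+1)>d+1$. Lemma C.1 with $\Sigma=\{0\}$ gives an open dense set on which these lists never vanish, for any $r$.

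Near every point, some component of $\Phi_U$ then has a nonvanishing directional derivative of order at most $N$, in a direction of $\mathbb R^R$. Eq. 15 and Fubini's theorem give $V_t(\delta)\lesssim\delta^{1/N}\le\delta^{r/(d+1)}$. Therefore

$$\rho_t(\delta)\lesssim\delta^{-rd/(d+1)}=(n\delta)^r.$$

**Case (a), lower bound.** Apply Lemma C.2 to

$$\varphi=x_1+\sum_{j=1}^{d-1}x_jx_d^j+x_d^{d+1}.$$

The map $x\mapsto(\partial_d^j\Phi_d(x))_{j=1}^d$ vanishes at zero and has invertible derivative there. It therefore has a zero for every nearby $\Phi$. At that zero, Taylor's theorem gives $V_{d-1}(\delta)\gtrsim\delta^{1/(d+1)}$. Thus $\rho_{d-1}(\delta)\gtrsim n\delta$.

**Case (b), upper bound.** The only relevant cut is $t=2$, with $U=\{3\}$, $F=\{2\}$, and $R=\{1,3\}$. Write $\varphi=\Phi_3$ and take derivatives in $(x_1,x_3)$. Let $\Sigma$ be the closed set on which

$$\nabla\varphi=0,\qquad D^2\varphi\,e=0,\qquad D^3\varphi[e,e,e]=0\qquad\text{for some unit vector }e.$$

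Its part with $D^2\varphi=0$ has codimension five. Its part with Hessian of rank one has codimension four. Lemma C.1 shows that generic maps avoid $\Sigma$.

For such a map, a patch on which $\nabla\varphi\ne0$ contributes $\lesssim\delta$ to $V_2$. At a critical point, the Hessian is nonzero, since every cubic form vanishes somewhere on the unit circle. The Morse lemma with parameters gives local coordinates $(X,Y)$, depending smoothly on $\xi=x_2$, in which

$$\varphi=\pm X^2+G(Y,\xi).$$

Avoiding $\Sigma$ means that $G_{YY}$ or $G_{YYY}$ is nonzero at the point. On a small patch, Eq. 15 gives $\operatorname{vol}\{Y:|G-\eta|\le r\}\lesssim r^{1/3}$ for all $r>0$.

If $|G-\eta|\le2\delta$, the values of $X$ with $|\varphi-\eta|\le\delta$ have measure $\lesssim\delta^{1/2}$. If $2^j\delta<|G-\eta|\le2^{j+1}\delta$ with $j\ge1$, they have measure $\lesssim\delta(2^j\delta)^{-1/2}$. Summing gives

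$$V_2(\delta)\lesssim\sum_{j\ge0}\delta\,(2^j\delta)^{-1/2}(2^j\delta)^{1/3}\lesssim\delta^{5/6}.$$

Thus $\rho_2(\delta)\lesssim\delta^{-1/6}=(n\delta)^2$ at $\delta=n^{-12/13}$.

**Case (b), lower bound.** Apply Lemma C.2 to $\varphi=x_2+x_1^2+x_2x_3+x_3^3$. Then

$$(\partial_1\varphi,\ \partial_3\varphi,\ \det D^2\varphi)=(2x_1,\ x_2+3x_3^2,\ 12x_3).$$

This map has a nondegenerate zero, which persists under perturbation. At such a zero, the gradient vanishes and the Hessian has a null direction. Take a rectangle of length $c\delta^{1/3}$ in that direction and width $c\delta^{1/2}$. For small $c$, Taylor's theorem shows that $\varphi$ varies by at most $\delta$ on it. Hence $V_2(\delta)\gtrsim\delta^{5/6}$ and $\rho_2(\delta)\gtrsim(n\delta)^2$. □

## D EXTENSIONS

### D.1 PROOF OF COROLLARY 5.3

Constants here may depend on $\bar\omega$ and $\tau$. Take $\delta=h/\lambda$ with $\lambda$ large, and apply Lemmas A.1 and A.2 with $a_0=\bar\omega(0)$. The resulting perturbation satisfies $\|a\|_{L^4}\lesssim\delta^{s+1/4}$.

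Let $\omega$ be the smooth solution starting from $a_0\pm a$. Write $\mathbf b$ and $\bar{\mathbf b}$ for the two velocities. Then

$$(\partial_t+\mathbf b\cdot\nabla)(\omega-\bar\omega)=-(\mathbf b-\bar{\mathbf b})\cdot\nabla\bar\omega.$$

The Biot–Savart kernel belongs to $L^{4/3}(\mathbb T^2)$, so $\|\mathbf b-\bar{\mathbf b}\|_\infty\lesssim\|\omega-\bar\omega\|_{L^4}$. Since $\mathbf b$ is divergence-free, Grönwall's inequality bounds both norms by a constant times $\delta^{s+1/4}$ on $[0,\tau]$. Since $\bar{\mathbf b}$ is Lipschitz, a second application shows that the inverse flow map $\Phi^\pm$ of $\mathbf b$ satisfies $|\Phi^\pm-\Phi|\lesssim\delta^{s+1/4}$.

For $s\ge1$, the functions $a_0\pm a$ have bounded Lipschitz constants. Therefore

$$\omega(\tau)=(a_0\pm a)\circ\Phi^\pm=\bar\omega(\tau)\pm a\circ\Phi+O(\delta^{s+1/4}).$$

Because $\delta\le1/\lambda$, a large $\lambda$ makes the remainder smaller than $\|a\|_\infty/2$. At the token given by Lemma A.2, the two targets differ by $\gtrsim\delta^s$ and the two predictions agree. □

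### D.2 PROOF OF PROPOSITION 5.4

Use the cut and the vortex of Appendix B, and put $\delta=\lfloor nh_L/\lambda\rfloor/n$. Fix a small cube, centered at zero, inside the rigidly rotating core. There $\Phi$ is a signed permutation of the coordinates.

At each point of $\delta\mathbb Z^d$ in this cube, place a bump of radius $\delta/3$ that equals $c\delta^s$ on the ball of radius $\delta/4$. Give the bumps independent uniform signs. For small $c$, their sum lies in $B^s$.

The output tokens within $\delta/4$ of these lattice points form a constant fraction of the grid. Group them by their offset from the lattice and by their coordinates along $F$ and along the $u_t-g$ unpaired axes of $U$. Each group lies in one plane $x_F=\xi$. Its targets are determined by $M\asymp\delta^{-(q_t-u_t+g)}$ distinct signs, whose bumps lie in one slab of radius $\delta/3$.

Condition on all other signs. As in Lemma A.2, the outputs of the group depend only on the states of a set $Z$ of $\lesssim n^{q_t}\delta^{u_t}$ tokens. Moreover,

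$$\frac{\mu C|Z|}{M}\lesssim\mu C(n\delta)^{q_t}\delta^g\le\mu C(n\delta)^q\delta^g\le\lambda^{-(q+g)}.$$

For large $\lambda$, the vector $\hat\sigma\in\{\pm1\}^M$ of predicted signs thus takes at most $2^{M/8}$ values. Let $\sigma$ be the vector of true signs. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\langle\sigma,\hat\sigma\rangle\le\sqrt{2M\ln2^{M/8}}\le M/2.$$

At least $M/4$ signs are therefore wrong in expectation, and each wrong sign causes error at least $c\delta^s$. Summing over the groups gives expected mean-square error $\gtrsim\delta^{2s}\asymp h_L^{2s}$. □
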